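# Quantitative Stability of Two Stage Second-order Conic Stochastic Programs: a Counterexample and a Short Proof under Primal Growth

Claude

*Autonomous unpublished manuscript*

#### Abstract

This paper examines the stability theorem of Duan, Xu, Guo and Zhang for two stage linear second-order conic stochastic programs with full random recourse. The theorem is false as stated: in an example with one recourse variable and one constraint, all its hypotheses hold and both conclusions fail, for Fortet-Mourier metrics of every order. We derive both conclusions from a single Lagrangian inequality under one additional hypothesis, namely that some second stage solution grows at most quadratically with the data. When the data set is convex with nonempty interior, this hypothesis is also necessary for the underlying uniform estimate of the expected costs to hold at every distribution with finite third moment. It can be omitted if the unperturbed distribution has bounded support and the original solvability and Slater assumptions hold at every data point.

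Key words: second-order conic optimization, random recourse, Fortet-Mourier metric, quantitative stability.

2010 MSC: 90C15, 90C31.

## 1 Introduction

We study the two stage stochastic program

$$
\min\Big\{F_P(x):=d^Tx+\int_\Xi\theta(x,\xi)\,P(d\xi):\ x\in X\Big\},\tag{1.1}
$$

where $X\subseteq\mathbb R^n$ and $\Xi\subseteq\mathbb R^s$ are nonempty and closed, $d\in\mathbb R^n$, and $P$ is a Borel probability measure on $\Xi$. The recourse cost is

$$
\theta(x,\xi):=\inf_{y\in\mathbb R^m}\big\{c^Ty:\ a_i^Ty+q_i^Tx-b_i\ge\|B^iy\|_2,\ i=1,\dots,l\big\},\tag{1.2}
$$

with $B^i\in\mathbb R^{J\times m}$. The vector $\xi=(c,a,q,B,b)$ collects all the coefficients in (1.2). We write $v(P)$ and $S(P)$ for the optimal value and the solution set of (1.1).

The dependence of $v(P)$ and $S(P)$ on $P$ is usually estimated by the method of probability metrics of Rachev and Römisch [10]. Römisch and Wets [11] applied this method to linear programs with random recourse. Han and Chen [5] treated fully random linear recourse through Lipschitz properties of the feasible sets, and Jiang and Chen [6] through Lipschitz properties of the optimal value and bounds on optimal solutions. When the recourse matrix and the costs are fixed, a bounded dual feasible set gives a Lipschitz bound for the recourse cost directly. This is used, for example, by Peyrousset and Tran [9] and, for conic recourse, by Lei, Shu and Sun [7].

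For the model (1.1)–(1.2), the main theorem of Duan, Xu, Guo and Zhang [4, Theorem 3.3] makes the following assertion, with $p=3$ and in the notation of Section 2. Let $X$ be compact and convex, and let $\Xi$ be convex. Suppose that, on a countable dense subset of $\Xi$, the second stage problems have Slater points, nonempty compact solution sets and uniformly bounded dual solutions. Then, for each $P\in\mathcal P_p(\Xi)$ with $S(P)$ nonempty and bounded, there are $L,\delta>0$ such that

$$
|v(P)-v(Q)|\le L\,\zeta_p(P,Q),\tag{1.3}
$$

$$
\emptyset\ne S(Q)\subseteq S(P)+\Psi_P\big(L\,\zeta_p(P,Q)\big)\mathbb B\tag{1.4}
$$

for all $Q\in\mathcal P_p(\Xi)$ with $\zeta_p(P,Q)<\delta$. All our references to [4] concern the version of October 7, 2017.

**This assertion is false, so it cannot be proved at its stated strength.** We disprove it and give short proofs of two corrected versions.

- If one adds that some solution of (1.2) has norm $O(1+\|\xi\|^2)$, uniformly in $x$, then (1.3) and (1.4) hold with $p=3$. One explicit constant $L$ serves all $P,Q\in\mathcal P_3(\Xi)$, and neither $\delta$ nor convexity of $\Xi$ is needed (Theorem 3.1).
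- If instead the solvability and Slater assumptions hold at every point of $\Xi$ and $P$ has bounded support, then (1.3) and (1.4) hold already with $p=1$. Here $\Xi$ and the support of $Q$ may be unbounded (Theorem 3.2).
- Under the hypotheses of [4] alone, both estimates can fail for every $p$, even when those hypotheses hold at every point of $\Xi$ (Theorem 4.1).
- Under the hypotheses of [4], and when $\Xi$ has nonempty interior, the added growth condition is equivalent to a local estimate $\sup_X|F_P-F_Q|\le L\zeta_3(P,Q)$ at every $P\in\mathcal P_3(\Xi)$ (Proposition 4.1).

The argument in [4] compares whole feasible sets in the Hausdorff distance, using metric regularity and perturbation of pseudoinverses. It then globalizes by covering and truncation. The proof of Theorem 3.1 needs none of these steps. It evaluates the Lagrangian, which is linear in $\xi$, at a primal solution for one scenario and a dual solution for another. This device is classical in the theory of marginal values; see Williams [12] and Bonnans and Shapiro [2, Chapter 4]. Cánovas, López, Parra and Toledo [3] likewise obtain Lipschitz constants for optimal values from bounds on solutions. Our contributions are the counterexample, the identification of the missing hypothesis, and the resulting short proofs.

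Section 2 fixes the notation and records two standard facts. Section 3 proves the stability theorems. Section 4 contains the counterexamples and the necessity result, and Section 5 concludes.

## 2 Preliminary

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of any fixed norm on $\mathbb R^n$, and $\operatorname{dist}$ for the distance in that norm. The unit mass at $\xi$ is $\delta_\xi$. For the data, $\|\xi\|$ is the sum of the absolute values of the entries. Another norm on the data would change only the constants, and in the examples of Section 4 ours coincides with that of [4].

**Definition 2.1.** For $p\ge1$, let $\mathcal P_p(\Xi)$ be the set of Borel probability measures on $\Xi$ with finite $p$-th moment, and put

$$
\rho_p(\xi,\xi'):=\max\{1,\|\xi\|,\|\xi'\|\}^{p-1}\|\xi-\xi'\|.
$$

The Fortet-Mourier metric of order $p$ on $\mathcal P_p(\Xi)$ is

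$$
\zeta_p(P,Q):=\sup\Big\{\Big|\int_\Xi f\,d(P-Q)\Big|:\ |f(\xi)-f(\xi')|\le\rho_p(\xi,\xi')\ \text{ for all }\xi,\xi'\in\Xi\Big\}.
$$

In particular, $\zeta_1\le\zeta_p$.

**Definition 2.2.** The growth function and the conditioning function of (1.1) are

$$
\psi_P(\tau):=\inf\{F_P(x)-v(P):\ x\in X,\ \operatorname{dist}(x,S(P))\ge\tau\},
$$

$$
\Psi_P(\eta):=\eta+\sup\{\tau\ge0:\ \psi_P(\tau)\le2\eta\},
$$

where $\tau,\eta\ge0$ and $\inf\emptyset=+\infty$.

The only optimization result we use without proof is the conic duality theorem.

**Lemma 2.1.** ([1, Theorem 2.4.1], [2, Section 2.5]) Let $K$ be a product of second-order cones. Suppose that $\inf\{c^Ty:Wy-h\in K\}$ is finite and that $W\hat y-h\in\operatorname{int}K$ for some $\hat y$. Then $\max\{\langle\lambda,h\rangle:W^T\lambda=c,\ \lambda\in K\}$ is attained and equals this infimum.

The next lemma is the compact case of the perturbation argument in [10] and [11, Theorem 2.1]. We include its proof.

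**Lemma 2.2.** Let $X$ be compact, let $F_P$ and $F_Q$ be finite and lower semicontinuous on $X$, and suppose $\sup_X|F_P-F_Q|\le\eta$. Then

$$
|v(P)-v(Q)|\le\eta,\qquad\emptyset\ne S(Q)\subseteq S(P)+\Psi_P(\eta)\mathbb B.
$$

**Proof.** Both solution sets are nonempty and compact. Taking minima in $F_P-\eta\le F_Q\le F_P+\eta$ gives the first estimate. For $x\in S(Q)$ and $\tau=\operatorname{dist}(x,S(P))$,

$$
\psi_P(\tau)\le F_P(x)-v(P)\le v(Q)+\eta-v(P)\le2\eta.
$$

Hence $\tau\le\Psi_P(\eta)$. ∎

## 3 Quantitative stability under primal growth or bounded support

Let $K$ be the product of $l$ copies of the cone $\{(u,t)\in\mathbb R^J\times\mathbb R:t\ge|u|\}$, and set

$$
W_\xi y:=(B^iy,\ a_i^Ty)_{i=1}^l,\qquad h_\xi(x):=(0,\ b_i-q_i^Tx)_{i=1}^l.
$$

The constraints of (1.2) read $W_\xi y-h_\xi(x)\in K$, and the dual problem is

$$
\max\{\langle\lambda,h_\xi(x)\rangle:\ W_\xi^T\lambda=c,\ \lambda\in K\}.\tag{3.1}
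$$

Fix a dense subset $\Xi_0$ of $\Xi$. For countable $\Xi_0$, the following conditions restate Assumptions 3.1–3.5 of [4]. The existence of a primal solution is implicit there, and Slater points are needed here only for $x\in X$.

**Assumption 3.1.** $X$ is nonempty, compact and convex.

**Assumption 3.2.** For every $(x,\xi)\in X\times\Xi_0$, problem (1.2) has a nonempty compact solution set, and $W_\xi\hat y-h_\xi(x)\in\operatorname{int}K$ for some $\hat y$.

**Assumption 3.3.** There is a constant $C$ such that $|\lambda|\le C$ for every solution $\lambda$ of (3.1) with $(x,\xi)\in X\times\Xi_0$.

Call $(y,\lambda)$ an *optimal pair* at $(x,\xi)$ if

$$
W_\xi y-h_\xi(x)\in K,\qquad\lambda\in K,\qquad W_\xi^T\lambda=c,\qquad c^Ty=\langle\lambda,h_\xi(x)\rangle.\tag{3.2}
$$

By weak duality, $y$ and $\lambda$ then solve (1.2) and (3.1), with common value $\theta(x,\xi)$. Under Assumptions 3.2 and 3.3, Lemma 2.1 shows that each primal solution at a point of $X\times\Xi_0$ belongs to an optimal pair with $|\lambda|\le C$. The conditions (3.2) are preserved under limits in $(\xi,y,\lambda)$.

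The Lagrangian

$$
\ell(x,\xi;y,\lambda):=c^Ty-\langle\lambda,W_\xi y-h_\xi(x)\rangle
$$

is linear in $\xi$ and affine in each of $x$, $y$ and $\lambda$. As $X$ is bounded, there is $\kappa>0$, depending only on $X$ and the dimensions, such that

$$
|\ell(x,\xi;y,\lambda)|\le\kappa(1+|y|)(1+|\lambda|)\|\xi\|\tag{3.3}
$$

for all $x\in X$, all $\xi\in\mathbb R^s$ and all $y,\lambda$.

Both stability theorems rest on the following inequality.

**Lemma 3.1.** Let $x\in X$, and let $(y,\lambda)$ and $(y',\lambda')$ be optimal pairs at $(x,\xi)$ and $(x,\xi')$. Then

$$
\theta(x,\xi')-\theta(x,\xi)\le\kappa(1+|y|)(1+|\lambda'|)\|\xi'-\xi\|.
$$

**Proof.** Since $W_{\xi'}^T\lambda'=c'$, we have $\ell(x,\xi';y,\lambda')=\langle\lambda',h_{\xi'}(x)\rangle=\theta(x,\xi')$. Since $\lambda'$ and $W_\xi y-h_\xi(x)$ lie in the self-dual cone $K$, we have $\ell(x,\xi;y,\lambda')\le c^Ty=\theta(x,\xi)$. Subtracting gives

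$$
\theta(x,\xi')-\theta(x,\xi)\le\ell(x,\xi'-\xi;y,\lambda'),
$$

and (3.3) applies. ∎

**Lemma 3.2.** Suppose that every $(x,\xi)\in X\times\Xi$ has an optimal pair with $|\lambda|\le C$, and that each $\theta(x,\cdot)$ is continuous on $\Xi$. Then

$$
|\theta(x,\xi)|\le\kappa(1+C)\|\xi\|\quad\text{on }X\times\Xi,\tag{3.4}
$$

and $F_Q$ is finite and lower semicontinuous on $X$ for every $Q\in\mathcal P_1(\Xi)$.

**Proof.** The bound follows from $\theta(x,\xi)=\ell(x,\xi;0,\lambda)$ and (3.3). The feasible set of (3.1) does not involve $x$, so on $X$ the function $\theta(\cdot,\xi)$ is a maximum of affine functions and hence lower semicontinuous. Fatou's lemma, with the integrable bound (3.4), transfers this property to $F_Q$. ∎

The case $p=3$ of the next theorem is the corrected form of [4, Theorem 3.3].

**Theorem 3.1.** Let Assumptions 3.1–3.3 hold and let $p\ge1$. Suppose that there is $M$ such that, for every $(x,\xi)\in X\times\Xi_0$, some solution $y$ of (1.2) satisfies

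$$
|y|\le M\max\{1,\|\xi\|\}^{p-1}.\tag{3.5}
$$

Put $L:=\kappa(1+M)(1+C)$. Then, for all $P,Q\in\mathcal P_p(\Xi)$, the functions $F_P$ and $F_Q$ are finite on $X$,

$$
\sup_{x\in X}|F_P(x)-F_Q(x)|\le L\,\zeta_p(P,Q),\tag{3.6}
$$

and (1.3) and (1.4) hold.

**Proof.** Given $(x,\xi)\in X\times\Xi$, take $\xi_k\in\Xi_0$ with $\xi_k\to\xi$, and optimal pairs at $(x,\xi_k)$ satisfying (3.5) and $|\lambda|\le C$. These pairs are bounded, and any cluster point is an optimal pair at $(x,\xi)$ satisfying the same two bounds. Lemma 3.1, applied in both directions, now gives

$$
|\theta(x,\xi)-\theta(x,\xi')|\le L\,\rho_p(\xi,\xi')\qquad(x\in X,\ \xi,\xi'\in\Xi).
$$

Thus $\theta(x,\cdot)/L$ is admissible in the definition of $\zeta_p$, which proves (3.6). Lemmas 3.2 and 2.2 give the remaining assertions. ∎

On bounded parts of $\Xi$, the bound (3.5) is automatic once Assumption 3.2 holds at every point. The proof is the usual recession argument, which also appears in the proof of [4, Theorem 3.1].

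**Lemma 3.3.** Let Assumption 3.1 hold, and let Assumption 3.2 hold with $\Xi$ in place of $\Xi_0$. For each $R>0$, the solutions of (1.2) with $x\in X$, $\xi\in\Xi$ and $\|\xi\|\le R$ form a bounded set.

**Proof.** Otherwise there are solutions $y_k$ at points $(x_k,\xi_k)\to(x,\xi)\in X\times\Xi$ with $|y_k|\to\infty$ and $y_k/|y_k|\to u\ne0$. A Slater point $\hat y$ at $(x,\xi)$ is feasible at $(x_k,\xi_k)$ for large $k$, so

$$
c_k^Ty_k\le c_k^T\hat y,\qquad W_{\xi_k}y_k-h_{\xi_k}(x_k)\in K.
$$

Dividing by $|y_k|$ and passing to the limit yields $c^Tu\le0$ and $W_\xi u\in K$. If $y$ is a solution at $(x,\xi)$, then so is $y+tu$ for every $t\ge0$. This contradicts compactness of the solution set. ∎

**Theorem 3.2.** Let Assumptions 3.1 and 3.3 hold, and let Assumption 3.2 hold with $\Xi$ in place of $\Xi_0$. If $P$ has bounded support, there is $L>0$ such that (3.6), (1.3) and (1.4) hold for all $p\ge1$ and all $Q\in\mathcal P_p(\Xi)$.

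**Proof.** By Lemma 3.3, the limit argument in Theorem 3.1 again provides an optimal pair with $|\lambda|\le C$ at every point of $X\times\Xi$. By Lemma 3.1, $\theta(x,\cdot)$ is Lipschitz on each bounded subset of $\Xi$, uniformly in $x$. In particular, Lemma 3.2 applies.

Let $Z$ be the support of $P$, and choose $R>0$ with $\|z\|\le R$ on $Z$. Let $L\ge3\kappa(1+C)$ be a common Lipschitz constant of the functions $\theta(x,\cdot)$ on $\{\xi\in\Xi:\|\xi\|\le2R\}$. Then

$$
|\theta(x,\xi)-\theta(x,z)|\le L\|\xi-z\|\qquad(x\in X,\ \xi\in\Xi,\ z\in Z).\tag{3.7}
$$

Indeed, in the remaining case $\|\xi\|>2R$ we have $\|\xi\|+\|z\|\le3\|\xi-z\|$, so (3.4) gives (3.7).

Fix $x$ and form McShane's extension [8],

$$
\varphi(\xi):=\min_{z\in Z}\{\theta(x,z)+L\|\xi-z\|\}.
$$

It is $L$-Lipschitz, being a minimum of $L$-Lipschitz functions. By (3.7), it majorizes $\theta(x,\cdot)$ on $\Xi$ and agrees with it on $Z$. Therefore

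$$
F_Q(x)-F_P(x)\le\int_\Xi\varphi\,d(Q-P)\le L\,\zeta_1(P,Q)\le L\,\zeta_p(P,Q).
$$

The same argument for $-\theta$ completes (3.6), and Lemma 2.2 gives (1.3) and (1.4). ∎

## 4 Counterexamples and necessity of the growth condition

In both examples $n=m=l=J=1$. Thus $\xi=(c,a,q,B,b)\in\mathbb R^5$, and the second stage problem is

$$
\min\{cy:\ ay-|By|\ge b-qx\}.\tag{4.1}
$$

**Theorem 4.1.** Let $X=[-1,1]$, $d=3/2$ and

$$
\Xi=\{\xi\in\mathbb R^5:\ e^{-b}\le a\le c\le2a,\ \ 2|B|\le a\}.
$$

The set $\Xi$ is closed and convex with nonempty interior, and Assumptions 3.1–3.3 hold for every choice of $\Xi_0$, including $\Xi_0=\Xi$. There are probability measures $P,Q_2,Q_3,\dots$ on $\Xi$, with finite moments of all orders and $S(P)=\{0\}$, that have the following property. For every $p\ge1$ and $L>0$, we have $\zeta_p(P,Q_k)\to0$, while both (1.3) and (1.4) fail for $Q=Q_k$ and all large $k$.

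**Proof.** (i) *The assumptions.* The set $\Xi$ is defined by continuous convex inequalities, all of which are strict at $(3,2,0,0,0)$. For $\xi\in\Xi$, the map $y\mapsto ay-|By|$ is an increasing bijection of $\mathbb R$, and $c>0$. Hence, for every real $x$, all large $y$ are Slater points. With $r=b-qx$, the unique solution of (4.1) is

$$
y=\frac{r}{a-|B|}\quad\text{if }r\ge0,\qquad y=\frac{r}{a+|B|}\quad\text{if }r\le0.\tag{4.2}
$$

A dual feasible point satisfies $|\lambda_1|\le\lambda_2$ and $B\lambda_1+a\lambda_2=c$. Thus $a\lambda_2/2\le c\le2a$, and $|\lambda|\le4\sqrt2$. So even the dual feasible sets are uniformly bounded.

(ii) *The measures.* Let $P_0$ be the law of $(6,4,1,2,b)$ with $b$ uniform on $[-1,1]$. For $k\ge2$ put

$$
\xi_k=(e^{-k},e^{-k},1,0,k),\qquad\xi_k'=(2e^{-k},e^{-k},1,0,k).
$$

All these points lie in $\Xi$. Define

$$
P=\tfrac12P_0+\sum_{k\ge2}2^{-k}\delta_{\xi_k},\qquad Q_k=P+2^{-k}(\delta_{\xi_k'}-\delta_{\xi_k}).
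$$

Since $\|\xi_k\|,\|\xi_k'\|\le k+2$, the moments of each order of these probability measures are bounded uniformly in $k$. Moreover, since $2e>4$,

$$
\zeta_p(P,Q_k)\le2^{-k}\rho_p(\xi_k,\xi_k')\le(k+2)^{p-1}(2e)^{-k}=o(4^{-k}).\tag{4.3}
$$

(iii) *Values and solutions.* By (4.2), $\theta(x,\xi)=2(b-x)+|b-x|$ on the support of $P_0$. Its $P_0$-mean is $-2x+(1+x^2)/2$ for $x\in X$. Also $\theta(x,\xi_k)=k-x$ and $\theta(x,\xi_k')=2(k-x)$. Using $\sum_{k\ge2}2^{-k}=1/2$ and $\sum_{k\ge2}k2^{-k}=3/2$, we find

$$
F_P(x)=\frac{x^2+7}{4},\qquad F_{Q_k}(x)=F_P(x)+2^{-k}(k-x).
$$

It follows that

$$
S(P)=\{0\},\qquad S(Q_k)=\{2^{1-k}\},\qquad v(Q_k)-v(P)=k2^{-k}-4^{-k}\ge2^{-k}.
$$

By (4.3), the estimate (1.3) fails for large $k$.

Finally, $\psi_P(\tau)\ge\tau^2/4$, so $\Psi_P(\eta)\le\eta+\sqrt{8\eta}$. By (4.3), $\Psi_P(L\zeta_p(P,Q_k))=o(2^{-k})$. The point of $S(Q_k)$ is at distance $2^{1-k}$ from $S(P)$, so (1.4) also fails for large $k$. ∎

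Requiring $\Xi$ to be the support of $P$ does not restore (1.3). Average $P$ and $Q_k$ with one fixed probability measure that has support $\Xi$ and finite moments of all orders. Then (4.3) persists, while the two objectives differ by $2^{-k-1}(k-x)\ge2^{-k-1}$ on $X$.

The next example shows that a dense set does not suffice for Assumption 3.2 in Theorem 3.2, even when $\Xi$ is compact and convex.

**Example 4.1.** Let $X=\{0\}$ and $\Xi=\{\xi(t)=(t,t,0,0,1):0\le t\le1\}$, and let $\Xi_0$ correspond to the rational $t\in(0,1]$. For $t>0$, problem (4.1) has Slater points and the unique solution $1/t$, and its dual feasible points satisfy $|\lambda_1|\le\lambda_2=1$. So Assumptions 3.1–3.3 hold. At $t=0$ the problem is infeasible. For $P=\delta_{\xi(1)}$ and $Q_\varepsilon=(1-\varepsilon)P+\varepsilon\delta_{\xi(0)}$, we have $v(P)=1$ and $v(Q_\varepsilon)=+\infty$, although $\zeta_p(P,Q_\varepsilon)\to0$ as $\varepsilon\downarrow0$.

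**Remark 4.1.** The examples correspond to two steps in [4]. In the proof of Theorem 3.3 there, the constant $L_1$ comes from a finite cover of a ball of radius at least $1/\zeta_3(P,Q)$, so it depends on $Q$. That proof also uses a common bound on the third moments of all measures in $\mathcal P_3(\Xi)$, which exists only for bounded $\Xi$. In Corollary 3.1 there, neighborhoods of the points of $\Xi_0$ on which local estimates hold are taken to cover $\Xi$, and Example 4.1 shows that they need not. The direct repair of these steps is to assume that $\Xi$ is bounded and that the hypotheses hold at all its points. That case is contained in Theorem 3.2.

We finish by showing that, for full-dimensional convex $\Xi$, no weaker hypothesis than (3.5) yields (3.6) at every $P$, even locally and with constants depending on $P$.

**Proposition 4.1.** Let Assumptions 3.1–3.3 hold, let $\Xi$ be convex with nonempty interior in $\mathbb R^s$, and let $p\ge1$. The following are equivalent.

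(a) The growth hypothesis (3.5) of Theorem 3.1 holds for some $M$.

(b) For every $P\in\mathcal P_p(\Xi)$, the function $F_P$ is finite on $X$, and there are $L,\delta>0$ such that (3.6) holds for all $Q\in\mathcal P_p(\Xi)$ with $\zeta_p(P,Q)<\delta$.

When $X$ is a single point, (3.6) is the value estimate (1.3).

**Proof.** Theorem 3.1 shows that (a) implies (b). Assume (b). Taking unit masses for $P$ shows that $\theta$ is finite on $X\times\Xi$. We claim that, for some $N$,

$$
|\theta(x,\xi)-\theta(x,\xi')|\le N\rho_p(\xi,\xi')\qquad(x\in X,\ \xi,\xi'\in\Xi).\tag{4.4}
$$

If not, choose $(x_k,\xi_k,\xi_k')$ violating (4.4) with $N=k$. Let $P=\sum_k\pi_k\delta_{\xi_k}$, with $\pi_k$ proportional to $2^{-k}(1+\|\xi_k\|)^{-p}$. Then $P\in\mathcal P_p(\Xi)$; let $L,\delta$ be its constants from (b). Fix $k>L$ and $t\in(0,\pi_k]$ with $t\rho_p(\xi_k,\xi_k')<\delta$. The measure $Q=P+t(\delta_{\xi_k'}-\delta_{\xi_k})$ satisfies $\zeta_p(P,Q)\le t\rho_p(\xi_k,\xi_k')<\delta$, but

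$$
|F_P(x_k)-F_Q(x_k)|>kt\rho_p(\xi_k,\xi_k')\ge L\,\zeta_p(P,Q).
$$

This contradiction proves (4.4).

Now let $y\ne0$ solve (1.2) at $(x,\xi)$, where $x\in X$ and $\xi\in\Xi_0\cap\operatorname{int}\Xi$. Obtain $\xi_t$ from $\xi$ by replacing $c$ with $c-ty/|y|$. For small $t>0$ we have $\xi_t\in\Xi$, and $y$ remains feasible. Hence

$$
t|y|\le\theta(x,\xi)-\theta(x,\xi_t)\le N\rho_p(\xi,\xi_t).
$$

As $\|\xi-\xi_t\|\le t\sqrt m$, dividing by $t$ and letting $t\downarrow0$ gives (3.5) with $M=N\sqrt m$. For $y=0$ the bound is trivial. Finally, $\Xi_0\cap\operatorname{int}\Xi$ is dense in the convex set $\Xi$. The limit argument in Theorem 3.1 therefore provides a solution satisfying (3.5) at every point of $X\times\Xi$. ∎

## 5 Conclusions

When the costs and the recourse matrix are random, the sensitivity of the recourse cost depends on the primal solutions as well as the dual ones. The hypotheses of [4, Theorem 3.3] bound only the dual solutions uniformly, and the theorem fails for that reason. After a quadratic bound on primal solutions is added, both of its conclusions follow from Lemma 3.1, globally and with an explicit constant. For convex data sets with nonempty interior, this bound is exactly what the uniform estimate (3.6) of order three requires if it is to hold at every distribution. For a distribution with bounded support it is unnecessary, provided that the solvability and Slater assumptions hold throughout the data set.
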